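# An exact algorithm for the job Sequencing and tool Switching Problem, with matching lower bounds under the exponential time hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *job Sequencing and tool Switching Problem* (SSP) asks for an order of $n$ jobs, using $m$ tools in all, that minimizes the number of tool insertions into a magazine of limited capacity. We show that for $m\le 2^{\sqrt n}$ it can be solved in time $2^{O(n)}(\log nm)^n$ and has a linear formulation of that size with no integrality gap. For polynomially many tools, this replaces the $n!$ of enumeration by $(\log n)^{(1+o(1))n}$. Under the Strong Exponential Time Hypothesis the exponent cannot be lowered to $(1-\varepsilon)n$, even when $m\le n^9$. Under the weaker Exponential Time Hypothesis, the complexity is $(\log m)^{\Theta(n)}$ for every regularly growing bound on $m$ between $n^{12}$ and $2^n$, and tool dependent costs rule out time $n^{o(n)}$ even with polynomially many tools.

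*Keywords:* Job sequencing; Tool switching; Traveling salesman problem; Exact algorithms; Extended formulations

## 1. Introduction

A flexible machine can process a job only while all the tools of that job are in its magazine. When the magazine is too small for a whole batch, tools must be exchanged between jobs, and the number of exchanges depends on the processing order. A computer faces the same difficulty when it orders tasks that share pages of a small fast memory (Belady, 1966). The *job Sequencing and tool Switching Problem* (SSP) is to choose the order and the contents of the magazine so that as few tools as possible are inserted. Table 1 gives an example.

**Table 1.** A sequence of five jobs processed with six insertions in a magazine of capacity 4.

| Position | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Tools required | 1, 2 | 3, 4 | 1, 5 | 2, 3 | 4, 5 |
| Other tools held | | 1, 2 | 2, 3 | 5 | |
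| Insertions | 2 | 2 | 1 | 0 | 1 |

Tang and Denardo (1988) showed that a greedy rule finds the best tooling for a fixed sequence. Crama, Kolen, Oerlemans, and Spieksma (1994) expressed this subproblem by an interval matrix and proved that the full problem is NP-hard. Laporte, Salazar-González, and Semet (2004) and Ghiani, Grieco, and Guerriero (2010) based exact methods on its resemblance to the *Traveling Salesman Problem* (TSP). Catanzaro, Gouveia, and Labbé (2015) obtained provably tighter formulations of this kind, but found that the gaps stayed large and that some instances with ten jobs remained out of reach. Later advances include multicommodity flow models (da Silva, Chaves, & Yanasse, 2021; Akhundov & Ostrowski, 2024), dynamic programming (Legrand, Coppé, Catanzaro, & Schaus, 2025), and a branch-and-bound algorithm that closes all benchmark instances with up to 25 jobs (Locatelli, Côté, & Coelho, 2026).

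This history raises the question of whether the SSP is intrinsically harder than the TSP. The recursion of Bellman (1962) and Held and Karp (1962) solves the TSP in time $2^{O(n)}$. Its analogue for the SSP must also record the magazine, and has $2^n\binom mC$ states for $m$ tools and capacity $C$. This number is $2^{O(n)}$ when $m=O(n)$, but it can exceed $n!$ once $m$ is of order $n\log n$. To our knowledge, no worst-case bound substantially below $n!$ was known for polynomially many tools, and nothing excluded a bound of $2^{O(n)}$.

In this article we show that the answer lies strictly between these two bounds. The lower bounds rest on two standard assumptions (Impagliazzo & Paturi, 2001). The *Exponential Time Hypothesis* (ETH) states that, for some $\eta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\eta N})$. Its strong form (SETH) states that no single $\eta<1$ allows $\kappa$-SAT to be solved in time $O(2^{\eta N})$ for every $\kappa$. We prove the following.

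1. If $m\le 2^{\sqrt n}$, the SSP can be solved in time $2^{O(n)}(\log nm)^n$ as a shortest path problem. The same network describes the convex hull of the solutions in the TSP variables and the number of switches (Theorem 1).
2. Under SETH, no algorithm runs in time $O((\log n)^{(1-\varepsilon)n})$ with $\varepsilon>0$, even when $m\le n^9$ (Theorem 2).
3. Under ETH, time $(\log m)^{\Omega(n)}$ is necessary for every regularly growing bound on $m$ between $n^{12}$ and $2^n$ (Theorem 3).
4. Under ETH, if each tool has its own insertion cost in $\{1,\dots,n\}$, no algorithm runs in time $n^{o(n)}$, even with polynomially many tools (Theorem 4).

Several ingredients have precedents. Bounding memory traffic by cutting a computation into intervals goes back to Hong and Kung (1981). The monotonicity of optimal predecessors under a Monge inequality is classical (see Hirschberg & Larmore, 1987), and so is the division of a queue layout into levels (Heath & Rosenberg, 1992). Assigning items to blocks and then filling all blocks simultaneously is the method of Feige and Kilian for bandwidth (Feige, 2000; Cygan & Pilipczuk, 2009). Grouping variables and guessing multiplicities are used in the reductions of Lokshtanov, Marx, and Saurabh (2018) and Cygan et al. (2017). The two main new steps are that the cost of a sequence can be verified by a single queue that never records the magazine, and that one magazine can express arbitrary constraints of bounded arity on sliding windows.

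Section 2 fixes the notation and derives a min–max formula for the tooling cost. Section 3 develops the algorithm and the formulation, and Section 4 proves the lower bounds.

## 2. Notation and the tooling problem

Let $J$ be a set of $n\ge2$ jobs and $T$ a set of $m$ tools. Job $j$ requires the set $T_j\subseteq T$. We assume that every tool is required by some job and that $|T_j|\le C\le m$. For $Y\subseteq J$, put $g(Y)=|\bigcup_{j\in Y}T_j|$. Given a sequence $s=(j_1,\dots,j_n)$, we identify an interval of positions with its set of jobs and write $g(a,b)=g(\{j_a,\dots,j_b\})$. Logarithms are to base 2, and all algorithms are deterministic.

A *tooling policy* for $s$ consists of sets $M_1,\dots,M_n$ with $T_{j_p}\subseteq M_p$ and $|M_p|\le C$. Its cost is $\sum_p|M_p\setminus M_{p-1}|$, where $M_0=\emptyset$, so the first loading is counted, as in Catanzaro et al. (2015). Let $z(s)$ be the least cost of a policy for $s$.

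A *gap* is a triple $(t,a,b)$ such that tool $t$ is required at positions $a<b$ and nowhere between them. The positions strictly between $a$ and $b$ form its *interior*; a nonempty interior is a 0-block in the sense of Crama et al. (1994). A policy *keeps* the gap if it holds $t$ throughout the interior.

A *chain* is a set $P$ of positions $1=p_0<p_1<\dots<p_h=n$. Its *intervals* are the sets $[p_{i-1},p_i]$, and its *inner points* are $p_1,\dots,p_{h-1}$. Dualizing the model of Crama et al. gives the following formula.

**Proposition 1.** *For every sequence $s$,*
$$z(s)=C+\max_P\sum_{i=1}^h\big(g(p_{i-1},p_i)-C\big).\tag{1}$$

**Proof.** Put $t_p=|T_{j_p}|$. Each use of a tool needs an insertion unless it ends a kept gap. Hence $z(s)=\sum_pt_p-K$, where $K$ is the largest number of gaps that can be chosen so that each position $p$ is interior to at most $C-t_p$ of them.

The columns of this packing problem have consecutive ones, so its matrix is totally unimodular and its dual has an optimal 0–1 solution. Thus $K$ is the minimum, over chains $P$, of $\sum_{p\text{ inner}}(C-t_p)$ plus the number of gaps with no point of $P$ in their interior. Each such gap lies in exactly one interval of $P$, and $[a,b]$ contains $\sum_{p=a}^bt_p-g(a,b)$ gaps. Each inner point belongs to two intervals, so
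$$K=\sum_pt_p+\min_P\Big((h-1)C-\sum_ig(p_{i-1},p_i)\Big).\qquad\square$$

In Table 1 the chain $\{1,3,5\}$ has value 6, which proves that the policy is optimal. The chain of all positions compares only consecutive jobs, as a TSP bound does, and has value 4.

## 3. A new exact algorithm and formulation for the SSP

### 3.1. A local certificate for the number of switches

Fix $s$. A *potential* is a vector $\varphi\in\{0,\dots,nC\}^n$ with $\varphi_1=C$. For $a\le b$, define the slack
$$r(a,b)=\varphi_b-\varphi_a+C-g(a,b).$$
Note that $r(a,a)\ge0$. Call $\varphi$ *feasible* if all its slacks are nonnegative. Summing along a chain in (1) shows that $z(s)\le\varphi_n$ for every feasible potential.

The *canonical* potential is given by $\varphi_b=\max_{a<b}(\varphi_a+g(a,b)-C)$ for $b\ge2$. By (1), $\varphi_b$ is then the cost of the first $b$ jobs. This potential is therefore within range and feasible, and it has $\varphi_n=z(s)$.

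Since $g$ is submodular, every potential satisfies the Monge inequality
$$r(a,b')+r(a',b)\ge r(a,b)+r(a',b')\qquad(a\le a'\le b\le b').\tag{2}$$

A *staircase* is a walk from $(1,1)$ to $(n,n)$ through pairs $a\le b$, in which each step increases one coordinate by 1. It *certifies* $\varphi$ if:

- (S1) $r(a,b)\ge0$ and $r(a,b-1)\ge0$ at each visited pair with $a<b$;
- (S2) $r(a,b)=0$ whenever $b\ge2$ and the walk steps from $(a,b)$ to $(a,b+1)$.

**Proposition 2.** *A potential certified by a staircase is feasible. The canonical potential is certified by some staircase.*

**Proof.** Take a certifying staircase. For $b<n$, let $(\alpha_b,b)$ be the pair from which it increases the second coordinate, and put $\alpha_n=n$. Then $\alpha_1=1$, and for $b\ge2$ the pair $(a,b)$ is visited exactly when $\alpha_{b-1}\le a\le\alpha_b$.

We first prove $r(a,b)\ge0$ for $a\le\alpha_b$, by increasing induction on $b$. Visited pairs need no argument, so let $a<a'=\alpha_{b-1}$, which forces $b\ge3$. By (2),
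$$r(a,b)+r(a',b-1)\ge r(a,b-1)+r(a',b).$$
The second term on the left vanishes by (S2). The terms on the right are nonnegative by induction and by (S1).

We next prove $r(a,b)\ge0$ for $\alpha_b\le a\le b$, by decreasing induction on $b$. The case $b=n$ is trivial. For $b<n$, put $a'=\alpha_{b+1}$. If $a\le a'$, then $(a,b+1)$ is visited and (S1) applies. If $a>a'$, then $b+1<n$, and (2) gives
$$r(a',b+1)+r(a,b)\ge r(a',b)+r(a,b+1).$$
The first term vanishes by (S2). The terms on the right are nonnegative by (S1) at $(a',b+1)$ and by induction. Hence $\varphi$ is feasible.

For the canonical potential, put $\alpha_1=1$, and for $1<b<n$ let $\alpha_b$ be the largest $a<b$ with $r(a,b)=0$. If $\alpha_{b+1}<\alpha_b$, then (2) yields $0\ge r(\alpha_{b+1},b)+r(\alpha_b,b+1)$. Thus $r(\alpha_b,b+1)=0$, contrary to the choice of $\alpha_{b+1}$. So the $\alpha_b$ are nondecreasing, and they define a staircase satisfying (S1) and (S2). $\square$

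### 3.2. Combinatorial interpretation as a queue

An *entry* is a job together with a label in $\{0,\dots,nC\}$, so there are $E=n(nC+1)$ entries. We pass the entries $(j_p,\varphi_p)$ through a first-in first-out queue. A *move* appends or removes one entry. We associate the pair $(a,b)$ with the moment at which $a$ entries have been removed and $b$ have been appended.

The *mode* records the last removed entry and the last two appended entries, with blanks where these do not yet exist. The set $Q$ of modes has at most $(E+1)^3$ elements. The mode after a move is determined by the move and the previous mode.

Let $W$ be the unordered set of jobs in the queue. At the pair $(a,b)$ we have $W=\{j_{a+1},\dots,j_b\}$. If $a\ge1$, the mode and $W$ therefore determine $r(a,b)$, whether $b\ge2$, whether $a<b$, and in that case $r(a,b-1)$.

We declare moves *legal* as follows. The first move must append an entry with label $C$, and the second must be a removal. Any later move requires (S1) at the current pair, and also (S2) if it appends an entry. Thus legality depends only on the move, the mode and $W$.

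A *run* is a sequence of $2n$ legal moves that starts and ends with an empty queue and appends each job once. Runs correspond exactly to triples formed by a sequence, a potential and a certifying staircase. By Proposition 2,
$$z(s)=\min\{\text{last label of a run that appends the jobs in the order }s\}.\tag{3}$$

### 3.3. Reducing the number of states

Recording the order of the queue could require $n!$ states. We shall record it only when the queue is short. Put $\lambda=\lceil\log(E+1)\rceil=O(\log nm)$.

**Proposition 3.** *In time $2^{O(n+\lambda^2)}\lambda^n$ one can construct an acyclic network whose arcs carry moves, together with the modes in which they are made, such that:*

1. *the moves on any source–sink path can be rearranged into a run;*
2. *every run is obtained in this way.*

**Proof.** *Phases.* Let $\Lambda$ and $\Lambda'$ be lists of entries on disjoint sets of jobs. A *phase* from $\Lambda$ to $\Lambda'$ is a sequence of legal moves that starts with queue $\Lambda$, removes exactly $\Lambda$, and appends exactly $\Lambda'$.

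Every run splits into phases. Make the first cut at its start. Given a cut, make the next one just before the first removal of an entry appended after the given cut, or at the end of the run if there is no such entry. The queue contents at the cuts partition $J$, and only the first and the last are empty.

Call a list *short* if it has at most $n/\lambda$ entries. There are at most $(E+1)^{n/\lambda}\le2^n$ short lists. In a run, fewer than $\lambda$ cuts have lists that are not short. Consecutive cuts with short lists are therefore at most $\lambda$ phases apart.

*Checkpoints and frames.* A *checkpoint* is a triple $(A,q,\Lambda)$, where $A\subseteq J$ represents the jobs already removed, $q$ is a mode, and $\Lambda$ is a short list on distinct jobs outside $A$. Each checkpoint is a node. The source is the checkpoint with $A=\emptyset$, blank mode and empty list. Every checkpoint with $A=J$ whose mode has a last appended entry is joined to the sink.

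A *frame* consists of an integer $1\le k\le\lambda$, two checkpoints $(A,q_0,\Lambda_0)$ and $(A',q_k,\Lambda_k)$, modes $q_1,\dots,q_{k-1}$, and sets of jobs $B_1,\dots,B_{k-1}$. Let $B_0$ and $B_k$ be the job sets of $\Lambda_0$ and $\Lambda_k$. We require that $A'$ be the disjoint union of $A,B_0,\dots,B_{k-1}$, and that $B=B_0\cup\dots\cup B_k$ be nonempty.

Each frame has its own subnetwork, which executes $k$ phases simultaneously. Its nodes are the tuples $(S;q'_1,\dots,q'_k)$, where $S\subseteq B$ is the set of jobs handled so far and $q'_i$ is the current mode of phase $i$. At such a node, the set of jobs in the queue of phase $i$ is taken to be
$$W_i=(B_{i-1}\setminus S)\cup(B_i\cap S).\tag{4}$$

An arc chooses a job $j\in B_i\setminus S$ and a label, and adds $j$ to $S$. It appends this entry in phase $i$ if $i\ge1$, and removes the same entry in phase $i+1$ if $i<k$. These moves must be legal for the current modes and the sets (4), and the modes are updated. If $i\in\{0,k\}$, the entry must be the first unhandled entry of $\Lambda_i$. Finally, we join the first checkpoint to $(\emptyset;q_0,\dots,q_{k-1})$, and we join $(B;q_1,\dots,q_k)$ to the second checkpoint.

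The set $S$ grows inside a frame, and $2|A|+|\Lambda|$ increases strictly across it. Hence the network is acyclic.

*Paths give runs.* Consider a path through a frame, and let $\Lambda_i$ list the entries chosen for $B_i$ in the order in which they are handled. The moves assigned to phase $i$ remove $\Lambda_{i-1}$ in order and append $\Lambda_i$ in order. So (4) is the true content of the queue, and these moves form a phase from $\Lambda_{i-1}$ to $\Lambda_i$ that leads from mode $q_{i-1}$ to mode $q_i$. Concatenate the phases of all the frames on a source–sink path. The disjointness conditions ensure that each job is appended exactly once, so the result is a run.

*Runs give paths.* Cut a run as above. The cuts with short lists give checkpoints, and the cuts between two consecutive ones give a frame. In this frame, phase $i$ orders $B_{i-1}\cup B_i$ by the times of its moves. Phases $i$ and $i+1$ induce the same order on $B_i$, because the queue is first-in first-out.

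These orders have a common extension to $B$. Indeed, having ordered $B_0\cup\dots\cup B_{i-1}$, take the jobs of $B_i$ in order. Insert each just before the next job of $B_{i-1}$ in phase $i$, or at the end if there is none. Handling the jobs in the resulting order gives a path through the frame with the required moves.

*Size.* There are at most $4^n|Q|$ checkpoints and at most $\lambda(4^n|Q|)^2|Q|^\lambda\lambda^n$ frames. Each frame has at most $2^n|Q|^\lambda$ nodes, with at most $E$ outgoing arcs each. Since $|Q|\le2^{3\lambda}$ and legality can be tested in time polynomial in $nm$, the bound follows. $\square$

### 3.4. An arc-flow formulation with no integrality gap

As in Laporte et al. (2004), add a dummy job 0, and let $x^s$ be the incidence vector of the hamiltonian circuit $(0,j_1,\dots,j_n,0)$. For $j\in J$, let $\mathcal A_{ij}$ be the set of arcs that append $j$ in a mode whose last appended job is $i$, where $i=0$ stands for a blank. Let $\mathcal A_{i0}$ be the set of arcs that enter the sink from a mode whose last appended job is $i$. For an arc $e$ entering the sink, let $d_e$ be the last appended label, and put $d_e=0$ for all other arcs.

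**Formulation 1.**
$$\begin{aligned}
\min\quad& z\\
\text{s.t.}\quad& f\text{ is a nonnegative unit flow from the source to the sink},\\
&x_{ij}=\sum_{e\in\mathcal A_{ij}}f_e\qquad\forall\, i,j\in J\cup\{0\},\ i\ne j,\\
&z\ge\sum_ed_ef_e.
\end{aligned}$$

**Theorem 1.** *Let $L=\log(nm)$. In time $2^{O(n+L^2)}L^n$ one can solve the SSP and construct Formulation 1, whose projection onto $(x,z)$ is*
$$\operatorname{conv}\{(x^s,z): s\text{ a sequence},\ z\ge z(s)\}.$$
*If $m\le2^{\sqrt n}$, the time is $2^{O(n)}(\log nm)^n$.*

**Proof.** A unit flow in an acyclic network is a convex combination of source–sink paths. By Proposition 3 and (3), each path gives some $x^s$ and has length at least $z(s)$, and for every $s$ some path attains equality. This identifies the projection. A shortest path, found in time linear in the size of the network, gives an optimal sequence. $\square$

If $m>2^{\sqrt n}$, then $n!\le(\log m)^{2n}$. Using enumeration in that case, every instance can be solved in time $(\log nm)^{O(n)}m^{O(1)}$.

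## 4. Lower bounds on the solution time

We use the *sparsification lemma* of Impagliazzo, Paturi, and Zane (2001). For fixed $\kappa$ and $\varepsilon>0$, it rewrites a $\kappa$-CNF formula on $N$ variables, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ such formulas with $O(N)$ clauses each. It follows that ETH is unchanged if $N$ counts both variables and clauses.

### 4.1. Expressing window constraints with a magazine

A *window instance* consists of a set $I$ of items, an integer $2\le w\le|I|$, and integer weights $\omega_X$ for the sets $X\subseteq I$ with $2\le|X|\le5$. Put $\Omega=\sum_X|\omega_X|$ and $\omega(Y)=\sum_{X\subseteq Y}\omega_X$.

Given an ordering of $I$ and any integer $p$, the *window* starting at $p$ is the set of items in positions $p,\dots,p+w-1$, ignoring positions that do not exist. A *class* consists of the windows whose starting points have a given residue modulo $w-1$. The ordering is *admissible* if, in each class, the values $\omega(W)$ of the windows have sum at most 0. Reversal preserves admissibility.

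Two windows of one class share at most one item, so each $X$ is counted at most once per class. We can therefore *forbid* a family of sets by giving each of them weight one more than the total absolute weight of the sets outside the family. In an admissible ordering, no window contains a forbidden set.

**Proposition 4.** *From a window instance one can construct, in time polynomial in $|I|$ and $\Omega$, an integer $z^*$ and an instance of the SSP with $n=|I|+2w$ jobs and $O(n^7(\Omega+1))$ tools, such that $\min_sz(s)\le z^*$ if and only if an admissible ordering exists.*

**Proof.** *Construction.* The jobs are the items, the *left guards* $u_1,\dots,u_w$, and the *right guards* $v_1,\dots,v_w$. Give weight $\Omega+1$ to each pair $\{u_1,j\}$ with $j$ not a left guard, and to each pair $\{v_1,j\}$ with $j$ not a right guard. Call these the *guard pairs*. Let $\Gamma=O(n(\Omega+1))$ be one more than the new total absolute weight.

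For every $U\subseteq J$ with $1\le|U|\le5$, create
$$2\Gamma+(-1)^{|U|+1}\sum_{X\supseteq U}\omega_X>0$$
tools required by exactly the jobs of $U$. The sum of $(-1)^{|U|+1}$ over the sets $U\subseteq X$ that meet $Y$ is 1 if $X\subseteq Y$, and 0 otherwise. Hence a set $Y$ of jobs requires $\beta(|Y|)+\omega(Y)$ of these tools, where
$$\beta(y)=2\Gamma\sum_{i=1}^5\left(\binom ni-\binom{n-y}i\right).$$

The increments $\beta(y+1)-\beta(y)=2\Gamma\sum_{i=1}^5\binom{n-y-1}{i-1}$ decrease by at least $2\Gamma$ at each step. Define
$$\mu=\beta(w+1)-\beta(w)+\Gamma,\qquad\delta(y)=\beta(w)+\mu(y-w)-\beta(y).$$
All values of $\delta$ are multiples of $\Gamma$. The function decreases strictly to $\delta(w)=0$ and then increases strictly.

Give each job $j$ a further $e(j)$ private tools, where $e(u_p)=e(v_p)=\delta(p)$ and $e(j)=0$ for items. Set
$$C=\beta(1)+\delta(1),\qquad z^*=C+\mu(n-1)+\sum_je(j).$$
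Every job fits in the magazine. Since $C\le\beta(w)\le2\Gamma n^5$, there are $O(\Gamma n^6)$ tools.

We have $g(Y)-C=\mu(|Y|-1)-\delta(|Y|)+\omega(Y)+\sum_{j\in Y}e(j)$. Substituting in (1) gives
$$z(s)=z^*+\max_P\big(G(P)+H(P)\big),\tag{5}$$
where, with $Y$ ranging over the intervals of $P$,
$$G(P)=\sum_{p\text{ inner}}e(j_p)-\sum_Y\delta(|Y|),\qquad H(P)=\sum_Y\omega(Y).$$
Here $G(P)$ is a multiple of $\Gamma$, whereas $|H(P)|<\Gamma$.

*From an ordering to a sequence.* Place $u_1,\dots,u_w$ before an admissible ordering and $v_w,\dots,v_1$ after it. Fix a chain $P$. Charge each inner point $p\le w$ to the interval $Y$ that ends there. Since $|Y|\le p$, we have $\delta(|Y|)\ge e(j_p)$. Symmetrically, charge each inner point among the last $w$ positions to the interval that starts there. The charged intervals are distinct, consist of guards from one side, and have $\omega(Y)=0$. In particular, $G(P)\le0$.

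If some uncharged interval has size different from $w$, then $G(P)\le-\Gamma$, so $G(P)+H(P)<0$. Otherwise, the uncharged intervals contain no guard pair, and their restrictions to $I$ are the nonempty windows of one class. Then $H(P)\le0$. In both cases (5) gives $z(s)\le z^*$.

*From a sequence to an ordering.* Suppose $z(s)\le z^*$. By (5) and divisibility, $G(P)\le0$ for every $P$. For each residue $c$ modulo $w-1$, let $P_c$ be the chain whose inner points are all the positions $1<p<n$ congruent to $c$. As $c$ varies, the first intervals of these chains take each of the sizes $2,\dots,w$ once, and so do the last intervals. All other intervals have size $w$. Therefore
$$\sum_cG(P_c)=\sum_{p=2}^{n-1}e(j_p)-2\sum_{y=2}^w\delta(y)=2\delta(1)-e(j_1)-e(j_n)\ge0.$$
It follows that $G(P_c)=0$, and hence $H(P_c)\le0$, for every $c$.

Any $w$ consecutive positions form an interval of some $P_c$, so they contain no guard pair. Every job within distance $w-1$ of $u_1$ is thus one of the $w-1$ other left guards. A position other than the first or the last has at least $w$ other positions within that distance. So $u_1$ is at one end, and the left guards fill the $w$ positions there. The right guards likewise fill the other end. Deleting the guards leaves an ordering whose class sums are the numbers $H(P_c)$, and it is admissible. $\square$

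Every job above has a private tool, so the dominance rule of Tang and Denardo (1988) removes none of them.

### 4.2. Encoding truth assignments

We now store $N$ Boolean variables in about $N/\ell$ items. Fix $\ell\ge1$, and put $k=2^\ell$ and $a=\lceil N/(k\ell)\rceil$. The items are divided into *types* of $k+2$ items each, and $w$ is the number of types. Proposition 4 will thus produce $n=w(k+4)$ jobs.

There are $a$ *data types*. After adding unused variables, we divide the variables into *cells* $(d,i)$ of $\ell$ variables each, where $d$ is a data type and $2\le i\le k+1$. Each data item has a *value* in $\{0,1\}^\ell$. In each data type, one *special* item and one *spare* item have value zero, and the other $k$ items have an arbitrary multiset of values. A choice of these multisets is a *supply*. There are $\binom{2k-1}{k}^a\le4^n$ supplies, and the reductions try all of them.

The remaining types are *control types*. Control type $\tau$ has the items $(\tau,1),\dots,(\tau,k+2)$. Some pairs of control types are joined by arrows. The control types include *markers* $o_0\to o_1\to\dots\to o_D$, and each control type lies on a directed path from $o_0$ to $o_D$. We forbid:

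- (F1) every pair of items of the same type;
- (F2) the pairs $\{(\tau,i),(\tau',i')\}$ with $\tau\to\tau'$ and $i\notin\{i',i'+1\}$;
- (F3) the triples $\{(o_0,2),(o_D,1),x\}$ in which $x$ is a data item that is not special.

Write an ordering in $k+2$ successive rows of length $w$. We call it a *grid* if each type $\tau$ occupies one column $\operatorname{col}(\tau)$, each control item $(\tau,i)$ is in row $i$, all arrows point to the right, and no data column lies between those of $o_0$ and $o_D$.

Let $W(i,\gamma)$ be the window formed by the columns greater than $\gamma$ in row $i$ and the columns up to $\gamma$ in row $i+1$. In a grid, the windows containing both control items $(\tau,i+1)$ and $(\tau',i)$ are exactly
$$W(i,\gamma)\quad\text{with}\quad\operatorname{col}(\tau)\le\gamma<\operatorname{col}(\tau').\tag{6}$$
For $\operatorname{col}(o_0)\le\gamma<\operatorname{col}(o_D)$, the item of data type $d$ in $W(i,\gamma)$ does not depend on $\gamma$. The grid *encodes* the assignment that gives cell $(d,i)$ the value of this item.

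**Proposition 5.** *If no window of an ordering contains a set listed in (F1)–(F3), then the ordering or its reverse is a grid. Conversely, take any assignment and any order of the control types that respects the arrows. For some supply, there is a grid with this order that encodes the assignment and has no such window.*

**Proof.** By (F1), any $w$ consecutive positions contain each type once. The types therefore repeat with period $w$, and each occupies one column.

Let $\tau\to\tau'$. The items of these two types alternate, and consecutive ones share a window. The pairs permitted by (F2) form the path
$$(\tau,1),(\tau',1),(\tau,2),(\tau',2),\dots,(\tau',k+2),$$
so the items occur in this order or in its reverse. The arrows connect all control types, so the direction is the same for all of them. After reversal if necessary, control items are in their proper rows and arrows point to the right.

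If a data column lay between $o_0$ and $o_D$, its items in rows 1 and 2 would each share a window with both $(o_0,2)$ and $(o_D,1)$. One of them is not special, contrary to (F3).

For the converse, place the data columns to the right of the control columns. In column $d$, put the special item in row 1, an item with the value of cell $(d,i)$ in row $i$, and the spare item in row $k+2$. This determines the supply. Conditions (F1) and (F2) are immediate, and (F3) follows from (6). $\square$

### 4.3. Polynomially many tools

A data item can choose among only $k$ rows, but a control type can choose among $D$ spaces between markers. We use this much larger choice to check all the clauses with a negligible fraction of the jobs.

**Theorem 2.** *Suppose that, for some $\theta>0$, the instances of the SSP with $m\le n^9$ can be solved in time $O((\log n)^{\theta n})$. Then, for every $\kappa$ and $\varepsilon>0$, $\kappa$-SAT on $N$ variables can be solved in time $O(2^{(\theta+\varepsilon)N})$. In particular, SETH implies $\theta\ge1$.*

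**Proof.** Sparsify with parameter $\varepsilon/2$, and consider one resulting formula, with $N$ large. Divide its clauses into $R=O(N/\log N)$ groups of at most $(\log N)/(2\kappa)$ clauses. A group $\rho$ involves at most $(\log N)/2$ variables. List the assignments of these variables that satisfy it as $\xi_{\rho,1},\dots,\xi_{\rho,D}$, where $D=\lceil\sqrt N\rceil$ and repetitions are allowed. If a group has no such assignment, the formula is unsatisfiable.

Apply Section 4.2 with $\ell=\lfloor\log\log N-2\log\log\log N\rfloor$. For each group $\rho$, add two control types $\rho$ and $\rho'$, with arrows $o_0\to\rho\to\rho'\to o_D$. For $1\le c\le D$, also forbid:

- (F4) the set $\{(\rho,i+1),(\rho',i),(o_{c-1},i+1),(o_c,i),x\}$ whenever $x$ has data type $d$ and giving its value to cell $(d,i)$ contradicts $\xi_{\rho,c}$.

All other weights are zero.

Suppose that the formula has a satisfying assignment. For each $\rho$, choose $c$ such that this assignment extends $\xi_{\rho,c}$, and place $\rho,\rho'$ between $o_{c-1}$ and $o_c$. Take the grid given by Proposition 5. By (6), a window can contain the four control items of a set (F4) only for the chosen $c$. Its data items then agree with $\xi_{\rho,c}$. So the grid is admissible.

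Conversely, take an admissible ordering for any supply. We may assume that it is a grid. For a group $\rho$, put $\gamma=\operatorname{col}(\rho)$ and choose $c$ with $\operatorname{col}(o_{c-1})\le\gamma<\operatorname{col}(o_c)$. For every $i$, the window $W(i,\gamma)$ contains the four control items in (F4). The encoded assignment therefore extends $\xi_{\rho,c}$. As this holds for every group, it satisfies the formula.

It remains to count. Since $k\le\log N/(\log\log N)^2$, we have $a\ge N\log\log N/\log N$. Hence $w=a+2R+D+1=(1+o(1))a$, and
$$n=w(k+4)=(1+o(1))\frac{N}{\log\log N}.$$
There are $O(nk)$ sets in (F1)–(F3) and $O(RDk\log N)$ sets in (F4), each of weight 1. Thus $\Omega=o(n^2)$, and Proposition 4 gives $m\le n^9$. Solving the SSP for all supplies takes time $4^n(\log n)^{\theta n}N^{O(1)}=2^{(\theta+o(1))N}$. Multiplying by the $2^{\varepsilon N/2}$ sparse formulas proves the claim. $\square$

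### 4.4. Dependence on the number of tools

More tools permit larger weights, so a single class of windows can check many clauses at once.

**Theorem 3.** *Let $b$ be a nondecreasing, polynomial-time computable integer function with $12\log n\le b(n)\le n$ and $b(2n)\le2b(n)$ for all large $n$. Under ETH there is a $\theta>0$ such that the instances of the SSP with $m\le2^{b(n)}$ cannot be solved in time $O(b(n)^{\theta n})$.*

**Proof.** Take a 3-CNF formula. For each clause, introduce two new 0–1 variables and require the sum of the literals to equal 1 plus the sum of these variables. We obtain an equisatisfiable system of at most $N$ affine equations $A_e(\xi)=0$ in $N$ Boolean variables. Here $N$ is linear in the size of the formula, and $|A_e(\xi)|\le3$ for all $\xi$.

Let $N$ be large, and put $b_0=b(\lceil N/\log N\rceil)$. Apply Section 4.2 with $\ell=\lfloor(\log b_0)/3\rfloor$ and $D=2a+k-1$, using the markers as the only control types.

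Divide the equations into $a$ groups of at most $k\ell$. Numbering the equations of a group from 0, replace them by the single equation $\sum_e4^eA_e(\xi)=0$. This is equivalent, because a nonzero $A_e(\xi)$ is not divisible by 4. Write the resulting equations as $2a$ inequalities $F_c(\xi)\le0$, with $1\le c\le2a$. Each $F_c$ is affine. It is therefore a sum of integer functions $F_{c,d,i}$ of the values of the individual cells, each of magnitude $O(4^{k\ell})$.

For every $c$, every cell $(d,i)$ and every item $x$ of type $d$, put $t=c+k+1-i$ and give the triple
$$\{(o_{t-1},i+1),(o_t,i),x\}$$
the weight $F_{c,d,i}(\text{value of }x)$. Then forbid (F1)–(F3).

In a grid the markers occupy consecutive columns. By (6), exactly one window contains the two marker items of this triple, and it starts at position
$$(i-1)w+\operatorname{col}(o_0)+t\equiv\operatorname{col}(o_0)+k+c\pmod{w-1}.$$
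Its class depends only on $c$. Since $w=3a+k$, different values of $c$ give different classes. If the grid encodes $\xi$, these classes have sums $F_c(\xi)$ and all other classes have sum zero, provided that no window contains a forbidden set. By Proposition 5, the system is solvable exactly when some supply has an admissible ordering.

Since $k\le N^{1/3}$ and $\ell\to\infty$, we have $n=\Theta(N/\ell)=o(N)$ and $n\ge\lceil N/\log N\rceil$. The assumptions on $b$ give
$$b_0\le b(n)\le b(N)\le2b_0\log N\le b_0^2.$$
Hence $n\log b(n)=O(N)$ and $k\ell=o(b(n))$.

There are $O(n^2)$ weighted triples and $O(n^2)$ forbidden sets, so $\Omega=O(n^44^{k\ell})$. Proposition 4 gives $m=O(n^{11}4^{k\ell})$, which is at most $2^{b(n)}$. All the instances can be built in time $2^{O(n)}=2^{o(N)}$. An algorithm with running time $O(b(n)^{\theta n})$ would thus decide the formula in time $2^{O(\theta N)+o(N)}$, contradicting ETH when $\theta$ is small. $\square$

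### 4.5. Tool dependent switching costs

Suppose now that inserting tool $t$ costs $c_t$. Keeping a gap of $t$ then saves $c_t$. For a fixed sequence and $X\subseteq J$, let $\operatorname{span}(X)$ be the largest distance between the positions of two jobs of $X$.

**Proposition 6.** *For each $X\subseteq J$ with $2\le|X|\le4$, let $\psi_X$ be an integer function on $\{1,\dots,n-1\}$, bounded in absolute value by a fixed polynomial in $n$. One can construct in polynomial time an integer $z_0$ and an instance on $J$, with costs in $\{1,\dots,n-1\}$, in which every sequence has optimal tooling cost $z_0+\sum_X\psi_X(\operatorname{span}(X))$.*

**Proof.** Start from any collection of $M$ *main* tools. For each pair of jobs, add $M$ *filler* tools of cost 1 required by exactly that pair. Add private tools of cost 1 so that all jobs require equally many tools, and let $C$ exceed this common number by $M$.

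Put $\chi_c(d)=\max\{0,c+1-d\}$. A gap $(t,a,b)$ has $b-a-1$ interior positions, and $c_t\le(b-a-1)+\chi_{c_t}(b-a)$. Each position has $M$ spare slots, so the total saving is at most
$$(n-2)M+\sum_{\text{gaps }(t,a,b)}\chi_{c_t}(b-a).\tag{7}$$
This bound is attained. First keep all the gaps whose term in (7) is positive. Among these, only gaps of main tools use spare slots, so they fit. Then fill the remaining slots at each position $1<p<n$ with fillers of the pair $\{j_{p-1},j_{p+1}\}$.

For a set $U$ of jobs and a function $\psi$, let $G_\psi(U)$ be the sum of $\psi$ over the distances between successive jobs of $U$. The fillers contribute the constant $(n-1)M$ to the sum in (7). Thus the cost of a sequence is a constant minus $\sum_tG_{\chi_{c_t}}(J_t)$, where $t$ ranges over the main tools and $J_t$ is the set of jobs requiring $t$.

We next observe that
$$\psi(\operatorname{span}(X))=\sum_{U\subseteq X}(-1)^{|U|}G_\psi(U).\tag{8}$$
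Indeed, the sets $U$ in which two given jobs are successive are obtained by adding to them any subset of the jobs of $X$ lying outside their interval. The signs cancel unless the two jobs are the extremes of $X$.

The matrix $(\chi_c(d))$ is unitriangular, and its inverse takes second differences. By (8), we can therefore write
$$-\sum_X\psi_X(\operatorname{span}(X))=\sum_{2\le|U|\le4}\ \sum_{c=1}^{n-1}\nu_{U,c}\,G_{\chi_c}(U)$$
with polynomially bounded integers $\nu_{U,c}$. Let $\nu=1+\max|\nu_{U,c}|$, and create $\nu+\nu_{U,c}$ main tools of cost $c$ required by exactly $U$. By symmetry, the total contribution of the added constant $\nu$ does not depend on the sequence. $\square$

The problem *$k\times k$ Permutation Clique* asks, for a graph on $\{1,\dots,k\}^2$, whether there is a permutation $\pi$ such that the vertices $(i,\pi(i))$ form a clique. Under ETH it has no algorithm with running time $2^{o(k\log k)}$ (Lokshtanov et al., 2018).

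**Theorem 4.** *Under ETH, the SSP with tool dependent costs in $\{1,\dots,n\}$ cannot be solved in time $n^{o(n)}$, even when $m$ is bounded by a suitable fixed polynomial in $n$.*

**Proof.** Given an instance of $k\times k$ Permutation Clique, take the $n=4k+1$ jobs $o_0,\dots,o_{2k}$, $u_1,\dots,u_k$ and $v_1,\dots,v_k$. Charge a penalty of $4k^4+1$ for each violation of the conditions
$$\operatorname{span}\{o_a,o_b\}=2(b-a)\ \ (a<b),\qquad\operatorname{span}\{o_0,o_k,u_i\}=2k,\qquad\operatorname{span}\{o_k,o_{2k},v_i\}=2k.$$
Up to reversal, a sequence has no penalty exactly when $o_a$ is at position $2a+1$, $u_i$ is at position $2\pi(i)$, and $v_i$ is at position $2(k+\pi'(i))$, for two permutations $\pi$ and $\pi'$.

For $0\le a,b\le k$, let $S_{ij}(a,b)$ be 1 if $\operatorname{span}\{u_i,v_j,o_a,o_{k+b}\}=2(k+b-a)$, and 0 otherwise. In a sequence without penalty, it indicates that $\pi(i)>a$ and $\pi'(j)\le b$. For $a,b\ge1$, the expression
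$$S_{ij}(a-1,b)-S_{ij}(a,b)-S_{ij}(a-1,b-1)+S_{ij}(a,b-1)$$
then indicates that $\pi(i)=a$ and $\pi'(j)=b$. Add this expression to the penalties whenever $i=j$ and $a\ne b$, and whenever $i\ne j$ and the vertices $(i,a)$ and $(j,b)$ are not adjacent.

In any sequence, the added terms have absolute sum at most $4k^4$. The total is therefore at most 0 exactly when there is no penalty, $\pi=\pi'$, and $\pi$ defines a clique. The total is a sum of functions of spans, so Proposition 6 converts it into an instance with $n=4k+1$ jobs and polynomially many tools. $\square$

## 5. Conclusion

For uniform costs and $m\le n^c$, with any fixed $c\ge9$, the SSP can be solved in time $(\log n)^{(1+o(1))n}$, and under SETH the leading constant of this exponent is optimal. Under ETH, no formulation can be built and solved for all such instances in the time $2^{O(n)}$ that suffices for the TSP. Under the same hypothesis, the worst case rises to $n^{\Omega(n)}$ with exponentially many tools, and time $n^{o(n)}$ is also impossible with tool dependent costs.

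These are asymptotic results. The factor $2^{O(n)}$ in Theorem 1 is large, and we make no claim that Formulation 1 is competitive on the usual benchmarks. Two questions remain open. The first is how the complexity grows between $m=O(n)$, where it is single exponential, and $m=n^9$. The second is whether the size of Formulation 1 can be shown to be essentially optimal without any complexity assumption.
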